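\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newproof{pf}{\textbf{Proof}}
\renewcommand*{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Finite-time breakdown of funnel control and a sharp threshold for the joint regularity of actuator and sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Funnel control is considered for exponentially stable, minimum-phase systems on a Hilbert space, with generator $A$ and with control and observation vectors $b\in D((-A)^\alpha)$ and $c\in D((-A^*)^\beta)$ such that $\langle b,c\rangle>0$. The Byrnes--Isidori approach requires $\alpha=\beta=1$. It is shown that the exact threshold is $\alpha+\beta=1$. If $\alpha+\beta\geq1$, the standard funnel controller is feasible, provided that the initial state has regularity $1-\beta$ and the nonlinearity is Lipschitz and bounded in the corresponding norm. For every $\alpha+\beta<1$, a linear plug-flow model is constructed on which each static, locally Lipschitz feedback that opposes the error breaks down in finite time, from rest, for some smooth reference. This happens although every nonnegative constant gain stabilizes the plant, every large constant gain achieves the tracking objective for the same reference, and the phase of the plant exceeds $\pi/2$ by an arbitrarily small amount.
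\end{abstract}

\end{frontmatter}

\section{Introduction}

A funnel controller keeps a tracking error between prescribed bounds by raising its gain whenever the error comes close to them. It was introduced by \cite{IRS} for minimum-phase systems of relative degree one, and its development is surveyed in \cite{Survey}. Two approaches account for most results on distributed parameter systems. The first one separates the output from the internal dynamics. For linear systems this is done by the Byrnes--Isidori form of \cite{IST}, and broad classes of internal dynamics are treated in \cite{BPS} and \cite{HHSW}. \cite{HWD} extended this form to semilinear systems whose control and observation vectors satisfy $b\in D(A)$ and $c\in D(A^*)$. They proposed to handle rougher vectors by approximation, and did so for a plug-flow reactor. The second approach uses dissipativity, see \cite{RS} and \cite{PRS}. It now covers impedance passive system nodes \citep{GHPR} and their integrated outputs \citep{HR}. It needs no smoothness of $b$ and $c$, but for bounded control and observation without feedthrough it requires collocation. Minimum-phase systems governed by semigroups have also been studied in high-gain adaptive control, see e.g.\ \cite{LZ}.

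The question addressed here is how far the regularity assumption of \cite{HWD} can be relaxed in the absence of passivity. We show that one order of regularity, shared in any way between $b$ and $c$, is enough for sufficiently regular data, and that no smaller amount is enough, even for linear plants starting from rest. The counterexample is the main result. It is a scalar transport equation which is exponentially stable under every nonnegative constant gain and whose phase stays below $\pi/2+\varepsilon$. Nevertheless, for each static feedback that opposes the error, there is a smooth reference for which the closed-loop solution ceases to exist in finite time. With the standard controller, the error crosses the funnel infinitely often before that time. The shape functions may be taken arbitrarily close to the collocated pair $b=c=1_{[0,1]}$, so the existence theorem for passive systems does not survive small errors in these functions.

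An input that becomes unbounded as $t\to\infty$ appears in \cite[Example 19]{GHPR}. We know of no earlier example of finite-time breakdown for a stable minimum-phase linear plant with $\langle b,c\rangle>0$. That stability under all constant gains does not settle the behaviour of a nonlinear loop is known from the counterexamples to the Kalman conjecture. The role of harmonics in those examples is explained in \cite{SC} and \cite{HCZ}. Here the harmonics drive an infinite sequence of delayed transfers to ever finer scales. This way of engineering a singularity is borrowed from the work of \cite{Tao} on an averaged Navier--Stokes equation.

Section \ref{S2} fixes the setting. The two main theorems are stated in Section \ref{S3}, where the positive one is proved. The impulse response of the counterexample is built and analyzed in Section \ref{S4}. It is realized by a plug-flow model in Section \ref{S5}, which also discusses the approximation of shape functions. Section \ref{S6} concludes.

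\section{System class and control objective}\label{S2}

\subsection{General framework}

Let $H$ be a real Hilbert space and $b,c\in H$. As in \cite{HWD}, the plant is
\begin{equation}\label{sys}
\dot x=Ax+f(x)+b(u+d),\qquad y=\langle x,c\rangle,\qquad x(0)=x_0,
\end{equation}
where $A$ generates a $C_0$-semigroup $(T(t))_{t\geq0}$, the map $f:H\to H$ is globally Lipschitz and $d\in L^\infty(\R^+)$. The impulse response and the transfer function of the linear part are
\[
h(t)=\langle T(t)b,c\rangle,\qquad G(s)=\int_0^\infty e^{-st}h(t)\,dt .
\]

\begin{assum}\label{A1}
The semigroup is exponentially stable, $\gamma:=\langle b,c\rangle>0$, and $G(s)\neq0$ for $\re s\geq0$.
\end{assum}

For $\alpha,\beta\in[0,1]$, let $H_\alpha=D((-A)^\alpha)$ and $H^*_\beta=D((-A^*)^\beta)$, with the norms $\|(-A)^\alpha\cdot\|$ and $\|(-A^*)^\beta\cdot\|$, see \cite[Section II.5]{EN}.

\begin{assum}\label{A2}
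The shape functions satisfy $b\in H_\alpha$ and $c\in H^*_\beta$.
\end{assum}

\subsection{Control objective}

Let $\Phi$ be the set of $\phi\in W^{1,\infty}(\R^+)$ with $\inf\phi>0$. Given $\phi\in\Phi$ and $\yr\in W^{1,\infty}(\R^+)$, the error $e=y-\yr$ has to evolve in
\[
\mathcal F_\phi=\{(t,e)\in\R^+\times\R:\ \phi(t)|e|<1\}.
\]
By a \emph{static feedback} we mean a law $u(t)=\mathcal G(t,e(t))$, where $\mathcal G:\mathcal F_\phi\to\R$ is continuous, is Lipschitz in $e$ on compact subsets of $\mathcal F_\phi$, and satisfies $e\,\mathcal G(t,e)\leq0$. Its growth near the funnel boundary is arbitrary. The standard example is
\begin{equation}\label{fc}
u(t)=\frac{-e(t)}{1-\phi(t)^2e(t)^2}.
\end{equation}

A closed-loop solution is a mild solution of (\ref{sys}) along which $(t,e(t))\in\mathcal F_\phi$. If $\phi(0)|e(0)|<1$, the usual contraction argument gives a unique maximal solution on an interval $[0,t_{\max})$, and $t_{\max}<\infty$ forces $\sup_{t<t_{\max}}\phi(t)|e(t)|=1$. When $f=0$, $d=0$ and $x_0=0$, the closed loop is equivalent to
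\begin{equation}\label{vol}
e=h*u-\yr,\qquad u(t)=\mathcal G(t,e(t)),
\end{equation}
where $*$ denotes convolution on $\R^+$.

\section{Identification of the regularity threshold}\label{S3}

We begin with the positive result. Its proof uses a resolvent kernel in place of the Byrnes--Isidori form. This is a classical device, which is also applied to a one-sided Volterra reflection problem in \cite{WC}. We need the Paley--Wiener theorem \cite[Theorem 2.4.1]{GLS}: if $a\in L^1(\R^+)$ and the Laplace transform of $a$ omits the value $-1$ on $\re s\geq0$, then $a+r+a*r=0$ for some $r\in L^1(\R^+)$.

\begin{thm}\label{pos}
Let Assumptions \ref{A1} and \ref{A2} hold with $\alpha+\beta\geq1$. Suppose that $x_0\in H_{1-\beta}$ and that $f(H)$ is a bounded subset of $H_{1-\beta}$. Let $\phi\in\Phi$ and $\yr\in W^{1,\infty}(\R^+)$ satisfy $\phi(0)|e(0)|<1$. Then the solution of (\ref{sys}), (\ref{fc}) is global, $u$ and $x$ are bounded, and $\sup_{t\geq0}\phi(t)|e(t)|<1$.
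\end{thm}

\begin{pf}
Constants $C$ are uniform on $[0,t_{\max})$. On this interval $e$ and $y$ are bounded.

\textit{Step 1: An equation for $\dot e$.} For $\xi\in H_{1-\beta}$ one has
\[
\tfrac{d}{dt}\langle T(t)\xi,c\rangle=-\langle T(t)(-A)^{1-\beta}\xi,(-A^*)^\beta c\rangle ,
\]
first for $\xi\in D(A)$ and then by density. Since $b\in H_{1-\beta}$, exponential stability gives $h\in W^{1,1}(\R^+)$. It also gives $y=y^0+h*(u+d)$, where
\[
y^0(t)=\langle T(t)x_0,c\rangle+\int_0^t\langle T(t-s)f(x(s)),c\rangle\,ds
\]
satisfies $|y^0|+|\dot y^0|\leq C$. Computing $\dot y+y$ yields
\[
\gamma(u+d)+(h+\dot h)*(u+d)=\dot e+p_1,\qquad |p_1|\leq C.
\]
The operator on the left has the symbol $(s+1)G(s)$, which has no zero in $\re s\geq0$. Hence there is $r\in L^1(\R^+)$ such that
\[
\dot e+r*\dot e=\gamma u+p_2,\qquad |p_2|\leq C .
\]

\textit{Step 2: A bound on $\dot e$.} Put $\phi_-=\inf\phi$ and $\phi_+=\sup\phi$, and define $\eta$ by $\eta(1+\phi_+/\phi_-)=1/2$. Split $r=r_1+r_2$ with $r_1\in C_c^1(0,\infty)$ and $\|r_2\|_{L^1}\leq\eta$. Integration by parts shows that $|r_1*\dot e|\leq C$. Fix $t_1<t_{\max}$ and let $L=\|\dot e\|_{L^\infty(0,t_1)}$, which is finite. On $[0,t_1]$ we get $\dot e=\gamma u+p_3$ with $|p_3|\leq C+\eta L$. With $N(\xi)=\xi/(1-\xi^2)$, this reads
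\[
\tfrac{d}{dt}(\phi e)=-\gamma N(\phi e)+\phi p_3+\dot\phi e .
\]
Thus $|\phi e|$ decreases whenever $\gamma|N(\phi e)|>C+\phi_+\eta L$. Enlarging $C$ to account for the initial value, we obtain $\gamma|u|\leq(C+\phi_+\eta L)/\phi_-$, and therefore $L\leq C+L/2$. So $L$ and $u$ are bounded independently of $t_1$. By (\ref{fc}), $\sup\phi|e|<1$, whence $t_{\max}=\infty$. The state is bounded by exponential stability.
\qed
\end{pf}

\begin{rem}
For $\alpha=0$ and $\beta=1$, the theorem allows any $b,x_0\in H$ and any bounded Lipschitz $f$. These are the nonlinearities of \cite[Proposition 3.1]{HWD}. Under Assumption \ref{A1}, the condition $b\in D(A)$ can thus be dropped for them.
\end{rem}

The counterexample uses the linear part of the temperature equation of the reactor in \cite[Section 4.1]{HWD}. For a fixed $\kappa>0$, consider
\begin{equation}\label{pfr}
\begin{gathered}
\partial_tx=-\partial_zx-\kappa x+b(z)u(t),\qquad x(t,0)=0,\qquad x(0,z)=0,\\
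y(t)=\int_0^1c(z)x(t,z)\,dz .
\end{gathered}
\end{equation}
Here $H=L^2(0,1)$ and $Ax=-x'-\kappa x$ on $\{x\in H^1(0,1):x(0)=0\}$.

\begin{thm}\label{neg}
Let $\alpha,\beta\geq0$ with $\alpha+\beta<1$, and let $\varepsilon\in(0,1)$. There are $b\in H_\alpha$ and $c\in H^*_\beta$ with $\langle b,c\rangle=1$ for which (\ref{pfr}) has the following properties.
\begin{enumerate}
\item[(i)] On $\re s\geq0$ one has $\inf|(s+1)G(s)|>0$ and $|\arg G(s)|\leq\pi/2+\varepsilon$. In particular, Assumption \ref{A1} holds.
\item[(ii)] For every $k\geq0$, the operator $A-kb\langle\cdot,c\rangle$ generates an exponentially stable semigroup. For every $\yr\in C_c^\infty(0,\infty)$, the feedback $u=-ke$ gives $\|u\|_\infty=k\|e\|_\infty\leq C$, with $C$ independent of $k$.
\item[(iii)] For every $\phi\in\Phi$, every static feedback $\mathcal G$ and every $\tau>0$, there is $\yr\in C_c^\infty(0,\tau)$ with $\|\yr\|_\infty\leq2/\phi(0)$ for which $t_{\max}\leq\tau$.
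\item[(iv)] If the feedback in (iii) is (\ref{fc}), then
\[
\int_0^{t_{\max}}|u|\,dt=\infty,\qquad \limsup_{t\uparrow t_{\max}}\phi e=1,\qquad\liminf_{t\uparrow t_{\max}}\phi e=-1 .
\]
\end{enumerate}
If $\alpha=\beta$, one can also achieve $\|b-1_{[0,1]}\|_{H_\alpha}+\|c-1_{[0,1]}\|_{H^*_\alpha}<\varepsilon$.
\end{thm}

The plant does not depend on the controller, but the reference in (iii) does. By (ii), every large constant gain tracks this reference inside the same funnel with a bounded input. Since $f=0$ and $x_0=0$ are allowed in Theorem \ref{pos}, the threshold $\alpha+\beta=1$ is exact, endpoint included.

\begin{rem}\label{phase}
The value $\varepsilon=0$ is impossible. If $\re G\geq0$, the even extension of $h$ is positive definite. By Bochner's theorem, $h$ then has a realization with a skew-adjoint generator and $b=c$, which is impedance passive. For this realization, \cite[Theorem 15]{GHPR} gives a global solution from rest under (\ref{fc}) whenever $\phi,\yr\in W^{2,\infty}(\R^+)$ and $\yr(0)=0$.
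\end{rem}

\section{Construction of the impulse response}\label{S4}

The mechanism is the following. An oscillation of frequency $J^n$ that grazes both funnel boundaries makes any static feedback respond with short pulses of alternating sign. These pulses have a strong $J$-th harmonic. The plant returns this harmonic, after a delay $4^{-n-1}$, as a new grazing oscillation. The delays are summable, so the process ends in finite time. A strong delayed echo alone would create unstable zeros. The first lemma avoids this by adding many weak echoes.

\subsection{Two auxiliary results}

For $\theta>0$, let $S_\theta=\{0\}\cup\{\zeta\in\mathbb C:|\arg\zeta|\leq\pi/2+\theta\}$.

\begin{lem}\label{poly}
Let $\theta\in(0,1)$. There is $\nu>0$ such that, for every large integer $M$, some complex polynomial $\Psi_M(\zeta)=\sum_{m=1}^{M^2}\psi_m\zeta^m$ satisfies
\[
\psi_M=1,\qquad|\psi_m|\leq M^{-\nu}\ \ (m\neq M),\qquad\dist(\Psi_M(\zeta),S_\theta)\leq M^{-\nu}\ \ (|\zeta|=1).
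\]
\end{lem}

\begin{pf}
Put $p=2\theta/\pi\in(0,1)$ and $K=\lceil M^{p/4}\rceil$, and define $r\in(0,1)$ by $r^M=K^{-1/4}$. For large $M$ one has $1-r\geq1/M$. Let $\zeta_1,\dots,\zeta_K$ be independent, uniformly distributed $M$-th roots of unity, and set
\[
P_k(\zeta)=\frac1{1-r\zeta_k\zeta},\qquad Y=\Big(\sum_kP_k\Big)^{1+p},\qquad Y_0=\sum_kP_k^{1+p}.
\]
For $|\zeta|<1/r$ we have $\re P_k\geq1/2$. Hence $Y$ is analytic there, with values in $S_\theta$.

\textit{Step 1: Choice of the roots.} At a given point, suppose that $P_1$ has the largest modulus. The segment from $P_1$ to $\sum_kP_k$ lies in the right half-plane, so
\[
|Y-P_1^{1+p}|\leq2(K|P_1|)^p\sum_{l\neq1}|P_l| .
\]
Moreover $|P_l|^{1+p}\leq|P_1|^p|P_l|$ and $|P_1|^p\leq2|P_1|$. At every point, therefore,
\[
|Y-Y_0|\leq6K\sum_{k\neq l}|P_k||P_l| .
\]
Since $|1-re^{it}|^{-1}\leq C(M^{-1}+|t|)^{-1}$ for $|t|\leq\pi$, we have $\mathbb E|P_k(\zeta)|\leq C\log M$ on the unit circle. By independence and Markov's inequality, with probability at least $1/2$,
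\begin{equation}\label{L1}
\int_0^{2\pi}|Y-Y_0|(e^{it})\,dt\leq CK^3\log^2M .
\end{equation}
If $M\nmid m$, then $\mathbb E\zeta_k^m=0$. Hoeffding's inequality, applied to real and imaginary parts, shows that
\begin{equation}\label{hoef}
\Big|\sum_k\zeta_k^m\Big|\leq K^{5/8}\quad\text{whenever }M\nmid m,
\end{equation}
except on an event of probability at most $4M\exp(-K^{1/4}/4)$. For large $M$ we may thus fix roots satisfying (\ref{L1}) and (\ref{hoef}).

\textit{Step 2: The coefficients.} The Taylor coefficients of $Y_0$ are
\[
B_m=\binom{m+p}{m}r^m\sum_k\zeta_k^m,\qquad\text{where}\quad m^p\leq\binom{m+p}{m}\leq3m^p\quad(m\geq1).
\]
In particular $B_M\geq M^pK^{3/4}$ and $B_0=K$. For the other indices, write $m=tM$ and use $r^m=K^{-t/4}$. If $t$ is not an integer, (\ref{hoef}) gives $|B_m|\leq3M^pK^{5/8}$. If $t\geq2$ is an integer, then $|B_m|\leq6M^pK^{1/2}$. As $M^p\geq(K/2)^4$, it follows from (\ref{L1}) that every Taylor coefficient of $Y/B_M-\zeta^M$ has modulus at most $CK^{-1/8}$.

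On $|\zeta|=r^{-1/2}$ one has $|Y|\leq(2KM)^2$. By Cauchy's estimates, the moduli of the coefficients of $Y$ of index $m>M^2$ add up to at most $8K^2M^3K^{-M/8}$. Remove these terms and the constant term from $Y/B_M$, and replace the coefficient of $\zeta^M$ by $1$. This changes the values on the unit circle by at most $CK^{-1/8}$. The lemma follows with $\nu=p/33$.
\qed
\end{pf}

The lemma is false for $\theta=0$, by Carath\'eodory's coefficient inequality. This is where the excess of phase is used.

Fix an even, nonnegative, nonzero function in $C_c^\infty(-1/4,1/4)$, and let $\chi$ be its convolution square on $\R$, normalized by $\chi(0)=1$. Then
\[
\chi\in C_c^\infty(-\tfrac12,\tfrac12),\qquad\widehat\chi\geq0,\qquad\chi''(0)<0,\qquad0\leq\chi(\xi)<1\ \ (\xi\neq0),
\]
where $\widehat\chi(\omega)=\int e^{-i\omega\xi}\chi(\xi)\,d\xi$. For a finite positive measure $\mu$ on $\R^2$ with mass $\|\mu\|$, define a function on the cylinder $\R\times(\R/2\pi\mathbb Z)$ by
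\[
V_\mu(\xi,\varphi)=\int\chi(\xi-\xi')\cos(\varphi-\varphi')\,\mu(d\xi',d\varphi').
\]
It changes sign when $\varphi$ is shifted by $\pi$.

\begin{lem}\label{peak}
There are $\rho\in(0,1/4)$ and $C_0\geq1$, depending only on $\chi$, with the following property. If $\mu\neq0$ is supported in $[-\rho,\rho]^2$, then $V_\mu$ has a unique maximizer $(\xi_\mu,\varphi_\mu)$, with $|\xi_\mu|\leq1/4$ and $\|\mu\|/2\leq\max V_\mu\leq\|\mu\|$. At distance $\Delta$ from the maximizer,
\begin{equation}\label{quad}
C_0^{-1}\min(1,\Delta^2)\leq1-\frac{V_\mu}{\max V_\mu}\leq C_0\Delta^2 .
\end{equation}
\end{lem}

\begin{pf}
Assume that $\|\mu\|=1$. The function $V=\chi(\xi)\cos\varphi$ attains its maximum $1$ only at the origin. Its Hessian is uniformly negative definite on an open disc of radius at most $1/4$ about the origin, and $\sup V<1$ outside this disc. Since $\|V_\mu-V\|_{C^2}\leq C\rho$, for small $\rho$ the function $V_\mu$ is uniformly concave on the disc, and outside the disc it stays below $V_\mu(0,0)$ by a fixed amount. So its maximum is attained at a single point of the disc, and (\ref{quad}) follows from Taylor's formula.
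\qed
\end{pf}

\subsection{The kernel and its transfer function}

Fix $\sigma$ with $\max(1/2,\alpha+\beta)<\sigma<1$ and an odd integer $J$ with $J^{1-\sigma}\geq64$. Put
\[
\theta=\frac\varepsilon3,\qquad q=\frac{\rho^2}{3C_0J^2},\qquad\delta=\frac q{10},\qquad\rho_1=\sqrt{\frac q{4C_0}},\qquad\Lambda=\frac J{q\rho_1}.
\]
The frequency, width, delay and amplitude of level $n$ are
\[
\omega_n=J^n,\qquad W_n=8^{-n},\qquad D_n=4^{-n},\qquad a_n=\frac{2\Lambda}{\omega_nW_n}.
\]
Observe that $a_{n+1}\leq a_n/8$. Let $\psi_{n,m}$ be the coefficients of $\Psi_{2^n}$ and put $\eta_n=2^{-\nu n}$. Define
\begin{equation}\label{kernel}
\begin{gathered}
h=h_0+\sum_{n\geq n_1}h_n,\qquad h_0(t)=e^{-\kappa t}\max(1-t,0),\\
h_n(t)=a_n\re\Big(e^{i(\omega_nt-2\theta)}\sum_{m=1}^{4^n}\psi_{n,m}\,\chi(t/W_n-m)\Big).
\end{gathered}
\end{equation}
The integer $n_1\geq7$ will be increased finitely many times, always independently of the controller. Up to the end of the proof of Proposition \ref{casc}, constants $C$ depend neither on $n$ and $n_1$ nor on the controller.

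Each $h_n$ with $n\geq n_1$ belongs to $C_c^\infty(0,1/2)$. We split it as $h_n=g_n+r_n$, where
\[
g_n(t)=a_n\,\chi\Big(\frac{t-D_n}{W_n}\Big)\cos(\omega_nt-2\theta)
\]
is the strong echo, corresponding to $m=2^n$. The bumps in (\ref{kernel}) have disjoint supports, so the weak echoes satisfy
\begin{equation}\label{weak}
\|r_n\|_\infty\leq\eta_na_n,\qquad\|\dot r_n\|_\infty\leq C\eta_n/W_n .
\end{equation}

The Fourier transform of $h_n$ is $\widehat h_n(\omega)=\Gamma_n(\omega)+\overline{\Gamma_n(-\omega)}$, where
\[
\Gamma_n(\omega)=\frac\Lambda{\omega_n}\,e^{-2i\theta}\,\widehat\chi(\xi)\,\Psi_{2^n}(e^{-i\xi}),\qquad\xi=W_n(\omega-\omega_n).
\]
Since $|\Psi_{2^n}|\leq4^n$ on the unit circle,
\begin{equation}\label{reg}
\int_\R(1+|\omega|)^\sigma|\widehat h_n(\omega)|\,d\omega\leq C\,\frac{4^n\omega_n^{\sigma}}{\omega_nW_n}=C(32J^{\sigma-1})^n\leq C2^{-n}.
\end{equation}
Hence $h$ is H\"older continuous of order $\sigma$ on $\R^+$, and $h(0)=1$.

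\begin{prop}\label{freq}
For large $n_1$, the Laplace transform $G$ of (\ref{kernel}) satisfies the two estimates of Theorem \ref{neg}(i).
\end{prop}

\begin{pf}
\textit{Step 1: The imaginary axis.} By symmetry it suffices to consider $\omega\geq0$. The transform $G_0$ of $h_0$ is the transfer function of (\ref{pfr}) with $b=c=1_{[0,1]}$. Since $A+\kappa$ is dissipative, $\re G_0(i\omega)>0$. Also $i\omega G_0(i\omega)\to1$ as $\omega\to\infty$. Hence $\inf(1+\omega)|G_0(i\omega)|>0$.

The bands $\Omega_n=[\omega_n/2,2\omega_n]$ are disjoint. For real $\omega\notin\Omega_n$ one has $|\omega-\omega_n|\geq(|\omega|+\omega_n)/3$, so $\widehat\chi(\xi)\leq C\xi^{-2}$ gives
\[
(1+|\omega|)|\Gamma_n(\omega)|\leq C4^n(\omega_nW_n)^{-2}\leq C16^{-n}.
\]
Let $o(1)$ denote terms that tend to zero as $n_1\to\infty$, uniformly in $\omega$. Outside the bands $\Omega_n$, $n\geq n_1$, we get $G(i\omega)=G_0(i\omega)(1+o(1))$, which gives both estimates. For $\omega\in\Omega_n$, Lemma \ref{poly} and $\widehat\chi\geq0$ give
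\[
\omega G(i\omega)=-i+\zeta+o(1)\quad\text{for some }\zeta\in e^{-2i\theta}S_\theta .
\]
This sector is the union of the half-planes $\re(e^{il\theta}\zeta)\geq0$ with $l=1$ and $l=3$, and $\re(-ie^{il\theta})\geq\sin\theta$ in both cases. Hence $\re(e^{il\theta}\omega G(i\omega))\geq\frac12\sin\theta$ for one of these $l$. Since $3\theta=\varepsilon$, both estimates follow again.

\textit{Step 2: The half-plane.} The function $G$ is entire and tends to zero at infinity in $\re s\geq0$. Its boundary values lie in $S_\varepsilon$, whose complement is connected and unbounded. By the argument principle, $G$ omits this complement. By the open mapping theorem, it maps $\re s>0$ into the interior of $S_\varepsilon$. Thus $G^{-1/2}$ has positive real part, and so it is an outer function, see \cite{Duren}. Therefore $1/((s+1)G)$ is outer with bounded boundary values, and hence bounded.
\qed
\end{pf}

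\subsection{Breakdown of the closed loop}

\begin{prop}\label{casc}
For large $n_1$, equation (\ref{vol}) with the kernel (\ref{kernel}) has property (iii) of Theorem \ref{neg}.
\end{prop}

\begin{pf}
Multiplying $e$, $u$ and $\yr$ by $\phi(0)$ reduces the claim to the case $\phi(0)=1$. Decrease $\tau$ so that $|1/\phi-1|\leq\delta$ on $[0,\tau]$. Let $C_{\mathcal G}$ be the maximum of $|\mathcal G|$ on $[0,\tau]\times[-1+2\delta,1-2\delta]$. Take a large integer $n_0\geq n_1$, depending on $C_{\mathcal G}$ and such that $D_{n_0}\leq\tau$. With $t_{n_0}=D_{n_0}/2$, consider the references
\begin{equation}\label{ref}
\yr(t)=-\lambda\,\chi\Big(\frac{t-t_{n_0}}{W_{n_0}}\Big)\cos(\omega_{n_0}t),\qquad\lambda\in L:=[1-2q,1+q].
\end{equation}
Suppose, for a contradiction, that (\ref{vol}) has a solution on $[0,D_{n_0}]$ for every $\lambda\in L$. By Gronwall's lemma, $e$ and $u$ then depend continuously on $\lambda$ in the supremum norm.

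Let $\varsigma:\R\to[0,1]$ be continuous, equal to $0$ for $|e|\leq1-3\delta$ and to $1$ for $|e|\geq1-2\delta$. The part of the input produced near the boundary, and its integral, are
\[
w=\varsigma(e)u,\qquad v(t)=\int_0^tw(s)\,ds .
\]
Apart from continuous dependence, we use only the following facts about the feedback:
\begin{equation}\label{facts}
|e|<1+\delta,\qquad|u-w|\leq C_{\mathcal G},\qquad\pm w(t)<0\ \Rightarrow\ \pm e(t)>1-3\delta .
\end{equation}

\textit{Step 1: Packets and chains.} A \emph{packet} of level $n$ is a function given in the form
\[
F_n(t)=V_\mu\big((t-t_n)/W_n,\ \omega_nt-\varphi_n\big),
\]
with $\mu$ as in Lemma \ref{peak}. It vanishes outside $I_n=[t_n-W_n,t_n+W_n]$. Its height, peak time and peak phase are
\[
\lambda_n=\max V_\mu,\qquad s_n=t_n+\xi_\mu W_n,\qquad\vartheta_n=\varphi_n+\varphi_\mu .
\]
Suppose that $\lambda_n\leq1+q$ and $|F_n(t)|>1-2q$. By (\ref{quad}) and $\sqrt{3C_0q}=\rho/J$, there is an integer $k$ such that
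\begin{equation}\label{loc}
\frac{|t-s_n|}{W_n}\leq\frac\rho J,\qquad|\omega_nt-\vartheta_n-k\pi|\leq\frac\rho J,\qquad\operatorname{sign}F_n(t)=(-1)^k .
\end{equation}

The function $F_{n_0}=-\yr$ is a packet of height $\lambda$, with $\mu$ concentrated at the origin. For a given $\lambda$, we call $F_{n_0},\dots,F_m$ a \emph{chain} if each $F_j$ is a packet of level $j$ with $\lambda_j\in L$ and if, with $w_j=w1_{I_j}$,
\begin{equation}\label{chain}
F_{j+1}=g_{j+1}*w_j,\qquad t_{j+1}=s_j+D_{j+1},\qquad a_{j+1}\|w_j\|_{L^1}\leq3\qquad(n_0\leq j<m).
\end{equation}
Since $W_j\leq D_j/100$, we have $0.24D_j\leq t_{j+1}-t_j\leq0.26D_j$. The intervals $I_j$ are therefore disjoint and ordered, and
\begin{equation}\label{time}
I_j\cup\dots\cup I_m\subset[t_j-0.01D_j,\ t_j+0.36D_j].
\end{equation}
In particular they lie in $(0,D_{n_0})$.

Given a chain, put $F=\sum_jF_j$ and $I=\bigcup_jI_j$. Since $h_0*w=v+\dot h_0*v$, equation (\ref{vol}) becomes $e=v+F+E$, where
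\begin{equation}\label{E}
E=h*(u-w)+\dot h_0*v+\sum_{n\geq n_1}r_n*w+\Big(\sum_{n\geq n_1}g_n*w-\sum_{j=n_0+1}^mF_j\Big).
\end{equation}
In Steps 2 and 3 we prove that the following two statements hold on $[0,t_m+W_m]$:
\begin{align}
&|v(t)|\leq3q/2,\quad\text{and}\quad\pm w(t)<0\ \Rightarrow\ \pm F(t)>1-2q;\label{P}\\
&|E(t)|\leq\delta\ \text{ if }t\in I,\qquad|E(t)|\leq1/2\ \text{ if }t\notin I.\label{Q}
\end{align}

\textit{Step 2: If (\ref{P}) holds on $[0,t)$ and $t\leq t_m+W_m$, then (\ref{Q}) holds at $t$.} On $[0,t)$ the function $w$ vanishes outside $I$. The interval $I_j$ is covered by at most $2\omega_jW_j/\pi+2\leq\omega_jW_j$ intervals of the form $\{s:|\omega_js-\vartheta_j-k\pi|\leq\pi/2\}$. By (\ref{loc}), $w_j$ has a single sign on each of them up to time $t$. So each contributes at most $3q\leq1$ to the integral of $|w_j|$. Hence
\begin{equation}\label{mass}
\int_0^t|w_j|\leq\omega_jW_j,\qquad\text{and so}\qquad a_n\int_0^t|w_j|\leq2\Lambda8^{j-n}\quad(n\geq j).
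\end{equation}
We now bound the four terms of (\ref{E}). The first two are at most $\|h\|_\infty C_{\mathcal G}D_{n_0}$ and $(1+\kappa)D_{n_0}$. Each is below $\delta/4$ for large $n_0$.

For the weak echoes, fix $n$. By (\ref{weak}) and (\ref{mass}), each $I_j$ with $j\leq n$ contributes at most $2\Lambda\eta_n$ to $|(r_n*w)(t)|$. Each $I_j$ with $n<j\leq2n$ has length at most $W_n$. By (\ref{time}), the convex hull of all $I_j$ with $j>2n$ has length at most $D_{2n}\leq W_n$. On any interval $U\subset[0,t]$ of length at most $W_n$, integration by parts gives
\[
\Big|\int_Ur_n(t-s)w(s)\,ds\Big|\leq\frac{3q}2\big(2\|r_n\|_\infty+W_n\|\dot r_n\|_\infty\big)\leq C\eta_n .
\]
Thus $|(r_n*w)(t)|\leq Cn\eta_n$. The sum over $n\geq n_1$ is below $\delta/4$ for large $n_1$, whatever the controller.

For the strong echoes, recall that $g_n$ is supported in $[0.99D_n,1.01D_n]$, and consider $(g_n*w_j)(t)$.
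\begin{itemize}
\item If $n\leq j$, it vanishes by (\ref{time}), because the echo has not yet arrived.
\item If $n=j+1$ and $j<m$, it equals $F_{j+1}(t)$ and cancels in (\ref{E}). If $n=j+1$ and $j=m$, it vanishes because $2W_m<0.99D_{m+1}$.
\item If $n\geq j+2$, it vanishes outside $[t_j-W_j,\,t_j+0.08D_j]$. For $j<m$, this interval ends before $I_{j+1}$ begins.
\end{itemize}
So the last term of (\ref{E}) is zero before $I_{n_0}$. Afterwards it equals $\sum_{n\geq l+2}(g_n*w_l)(t)$, where $I_l$ is the last interval that has begun by time $t$. If $t\notin I$, then $l<m$, and (\ref{chain}) bounds this sum by $3\sum_{i\geq1}8^{-i}=3/7$. If $t\in I_l$, a nonzero term requires $0.99D_n\leq2W_l$, hence $n\geq3l/2-1$. Then (\ref{mass}) bounds the sum by $C8^{-n_0/2}$, which is below $\delta/4$ for large $n_0$. This proves (\ref{Q}) at $t$.

\textit{Step 3: Continuation.} Let $t'$ be the largest time in $[0,t_m+W_m]$ such that (\ref{P}) holds on $[0,t')$. By Step 2, (\ref{Q}) holds on $[0,t']$. Since $E$ is continuous and $I$ is closed, there is $t''>t'$ such that $|E|\leq3/5$ on $[0,t'']$ and $|E|\leq2\delta$ on $I\cap[0,t'']$.

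On $[0,t'']$, by (\ref{facts}), $w(t)<0$ implies
\[
v(t)=e(t)-F(t)-E(t)>(1-3\delta)-(1+q+2\delta)=-3q/2 .
\]
As $\dot v=w$ and $v(0)=0$, it follows that $v\geq-3q/2$. By symmetry, $|v|\leq3q/2$. Now $w(t)<0$ also implies $F(t)+E(t)>1-3\delta-3q/2>3/5$. Hence $t\in I$ and $F(t)>1-5\delta-3q/2=1-2q$. The case $w(t)>0$ is symmetric. So (\ref{P}) holds on $[0,t'']$. This forces $t'=t_m+W_m$ and proves (\ref{P}) and (\ref{Q}).

\textit{Step 4: The next packet.} Let $w_m(s)\neq0$. By (\ref{P}) and (\ref{loc}),
\[
s=s_m+W_m\xi(s),\qquad\omega_ms=\vartheta_m+k\pi+\varphi(s),\qquad w_m(s)=-(-1)^k|w_m(s)|,
\]
with $|\xi(s)|,|\varphi(s)|\leq\rho/J$. Put $t_{m+1}=s_m+D_{m+1}$ and $\varphi_{m+1}=2\theta+J\vartheta_m+\pi$. Because $J$ is odd, the signs $(-1)^k$ cancel, and
\begin{align*}
&g_{m+1}(t-s)w_m(s)\\
&\quad=a_{m+1}|w_m(s)|\;\chi\Big(\frac{t-t_{m+1}}{W_{m+1}}-8\xi(s)\Big)\cos\big(\omega_{m+1}t-\varphi_{m+1}-J\varphi(s)\big).
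\end{align*}
Thus, if $w_m\neq0$, then $F_{m+1}:=g_{m+1}*w_m$ is a packet of level $m+1$. Its measure is the image of $a_{m+1}|w_m(s)|\,ds$ under $s\mapsto(8\xi(s),J\varphi(s))\in[-\rho,\rho]^2$. Setting $\lambda_{m+1}=0$ when $w_m=0$, we have in all cases
\begin{equation}\label{height}
\tfrac12a_{m+1}\|w_m\|_{L^1}\leq\lambda_{m+1}\leq a_{m+1}\|w_m\|_{L^1}.
\end{equation}
In particular, the chain extends to level $m+1$ whenever $\lambda_{m+1}\in L$.

\textit{Step 5: The extreme heights.} If $\lambda_m=1-2q$, then $w_m=0$ by (\ref{P}), so $\lambda_{m+1}=0$.

If $\lambda_m=1+q$, consider the times $t$ with $|t-s_m|\leq\rho_1W_m$ and $\omega_mt-\vartheta_m=k\pi$, $k\in\mathbb Z$. At these times (\ref{quad}) gives $(-1)^kF_m(t)\geq(1+q)(1-q/4)\geq1+q/2$. By (\ref{facts}) and (\ref{Q}),
\[
(-1)^kv(t)\leq2\delta-q/2\leq-q/4 .
\]
So $v$ changes by at least $q/2$ between two consecutive such times. The number of consecutive pairs is at least $2\rho_1\omega_mW_m/\pi-2$, which exceeds $\rho_1\omega_mW_m/2$ for large $n_1$. By (\ref{height}),
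\[
\lambda_{m+1}\geq\frac12\cdot\frac{16\Lambda}{J\omega_mW_m}\cdot\frac{q\rho_1\omega_mW_m}4=2 .
\]

\textit{Step 6: Shooting.} We construct compact intervals $L=L_{n_0}\supset L_{n_0+1}\supset\cdots$ with three properties: a chain up to level $m$ exists for all $\lambda\in L_m$; the numbers $t_m$, $s_m$ and $\lambda_m$ depend continuously on $\lambda\in L_m$; and $\lambda_m$ maps $L_m$ onto $L$. These hold for $m=n_0$.

Suppose that they hold for $m$. Then $w_m$ depends continuously on $\lambda$ in $L^1$. Therefore
\[
Z(t)=a_{m+1}\Big|\int\chi\Big(\frac{t-s-D_{m+1}}{W_{m+1}}\Big)e^{-i\omega_{m+1}s}w_m(s)\,ds\Big|
\]
depends continuously on $\lambda$ in the supremum norm. For the measure $\mu$ of Step 4, one has $Z(t)=\max_\varphi V_\mu((t-t_{m+1})/W_{m+1},\varphi)$. So $\lambda_{m+1}=\max Z$ is continuous on $L_m$. Where it is positive, $s_{m+1}$ is the unique maximizer of $Z$ and is continuous as well. By Step 5, $\lambda_{m+1}$ takes the value $0$ and a value at least $2$. Hence it maps some compact subinterval $L_{m+1}$ onto $L$, which completes the induction.

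Take $\lambda\in\bigcap_mL_m$. By (\ref{height}), for every $m\geq n_0$,
\[
\int_0^{D_{n_0}}|u|\,dt\geq\|w_m\|_{L^1}\geq\frac{1-2q}{a_{m+1}} .
\]
The right-hand side tends to infinity, whereas $u$ is continuous on $[0,D_{n_0}]$. This contradiction shows that $t_{\max}\leq D_{n_0}\leq\tau$ for one of the references (\ref{ref}).
\qed
\end{pf}

The next result describes the singularity. Its first step is an elementary version of the H\"older-$1/2$ argument known from the Loewner equation, see \cite{MR}.

\begin{prop}\label{zeno}
Consider (\ref{vol}) with the kernel (\ref{kernel}), the controller (\ref{fc}) and $\yr\in C_c^\infty(0,\infty)$. If $t_*:=t_{\max}$ is finite, then the conclusions of Theorem \ref{neg}(iv) hold.
\end{prop}

\begin{pf}
\textit{Step 1.} Suppose that $u\in L^1(0,t_*)$. Then $e$ extends continuously to $t_*$, and by symmetry we may assume that $\phi(t_*)e(t_*)=1$. Put $X=1/\phi-e$. Near $t_*$ one has $u\leq-c_1/X$ for some $c_1>0$. Since $h$ is H\"older continuous of order $\sigma$ and $h\geq1/2$ near $0$, computing $e(t_*)-e(t)$ from (\ref{vol}) gives
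\[
X(t)+\frac{c_1}2\int_t^{t_*}\frac{ds}{X(s)}\leq C(t_*-t)^\sigma
\]
for $t$ close to $t_*$. Inserting $X(s)\leq C(t_*-s)^\sigma$ into the integral yields $(t_*-t)^{1-\sigma}\leq C'(t_*-t)^\sigma$. This is impossible because $\sigma>1/2$.

\textit{Step 2.} If $\liminf\phi e>-1$, then $u$ is bounded above. Since $h*u$ is bounded and $h\geq1/2$ near $0$, the negative part of $u$ is then integrable up to $t_*$. This contradicts Step 1. The upper limit is treated in the same way.
\qed
\end{pf}

\section{Application to a plug-flow reactor}\label{S5}

\subsection{Realization by shape functions}

Let $\mathcal H^1$ and $\mathcal H^2$ be the Hardy spaces of the half-plane $\re s>1$. We use two classical facts, see \cite{Duren}. First, $\mathcal H^2$ consists of the Laplace transforms of the functions $g$ with $e^{-z}g\in L^2(\R^+)$. Second, every nonzero $Q\in\mathcal H^1$ is a product $Q_1Q_2$ of functions in $\mathcal H^2$, where $Q_1$ is outer and $|Q_1|=|Q_2|=|Q|^{1/2}$ on the boundary.

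\begin{prop}\label{real}
For large $n_1$, the kernel (\ref{kernel}) is the impulse response of (\ref{pfr}) for some $b\in H_\alpha$ and $c\in H^*_\beta$. If $\alpha=\beta$, these can be chosen to converge to $1_{[0,1]}$ in $H_\alpha$ and $H_\alpha^*$, respectively, as $n_1\to\infty$.
\end{prop}

\begin{pf}
\textit{Step 1: Factorization.} With $\check c(z)=c(1-z)$, the impulse response of (\ref{pfr}) equals $e^{-\kappa t}(b*\check c)(1-t)$ for $t\leq1$ and vanishes for $t>1$. So we need $b*\check c$ to coincide on $[0,1]$ with
\[
\mathfrak f(z)=z+e^{\kappa(1-z)}\sum_{n\geq n_1}h_n(1-z),\qquad z\geq0 .
\]
Let $Q$ be the Laplace transform of $\mathfrak f$ multiplied by $(s+\kappa)^{\alpha+\beta}$. The term $z$ contributes $Q_0=(s+\kappa)^{\alpha+\beta}s^{-2}$, which lies in $\mathcal H^1$ because $\alpha+\beta<1$. The $n$-th term of the sum belongs to $C_c^\infty(0,1)$, so its contribution lies in $\mathcal H^1$ too. On $\re s=1$, the modulus of its Laplace transform is that of the Fourier transform of $e^{(1+\kappa)t}h_n(t)$. Multiplication by a fixed test function preserves the estimate (\ref{reg}), so this contribution has norm at most $C2^{-n}$. Thus $Q\in\mathcal H^1$, and $Q\to Q_0$ in $\mathcal H^1$ as $n_1\to\infty$.

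Factor $Q=Q_1Q_2$ as above. Since $Q$ is real on the real axis, $Q_1$ can be taken positive there. Then $Q_1$ and $Q_2$ are the transforms of real functions $\mathfrak f_1$ and $\mathfrak f_2$, which are square integrable on $(0,1)$.

The operator $(-A)^{-\alpha}$ is convolution with $j_\alpha(z)=z^{\alpha-1}e^{-\kappa z}/\Gamma(\alpha)$, whose transform is $(s+\kappa)^{-\alpha}$. For $\alpha=0$ we read $j_0$ as the Dirac mass. The reflection $z\mapsto1-z$ conjugates $A$ to $A^*$. Hence $b=j_\alpha*\mathfrak f_1$ and $\check c=j_\beta*\mathfrak f_2$, restricted to $(0,1)$, satisfy $b\in H_\alpha$, $c\in H^*_\beta$ and $b*\check c=\mathfrak f$ on $[0,1]$.

\textit{Step 2: Convergence.} Let $\alpha=\beta$. Then $Q_0=O^2$, where $O=(s+\kappa)^\alpha/s$ is outer. As $n_1\to\infty$, the moduli $|Q_1|$ and $|Q_2|$ converge to $|O|$ in $L^2$ of the boundary. Let $(O_1,O_2)$ be a weak limit point of $(Q_1,Q_2)$. Then $|O_i|\leq|O|$ on the boundary, and hence in the half-plane. Weak convergence implies pointwise convergence, so $O_1O_2=O^2$. Therefore $O_1/O$ has constant modulus one. It is nonnegative on the real axis, so $O_1=O_2=O$. Since the norms converge as well, $Q_i\to O$ in $\mathcal H^2$. Finally, $(s+\kappa)^{-\alpha}O=1/s$ is the transform of the constant $1$, which proves the claim.
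\qed
\end{pf}

\noindent\textbf{Proof of Theorem \ref{neg}.} Take $n_1$ large and $b,c$ from Proposition \ref{real}, which also gives the last assertion. Then $\langle b,c\rangle=h(0)=1$. Items (i), (iii) and (iv) are Propositions \ref{freq}, \ref{casc} and \ref{zeno}. For (ii), the phase bound gives
\[
|1+kG(s)|\geq\cos\varepsilon\cdot\max(1,k|G(s)|),\qquad\re s\geq0 .
\]
With $R=(s-A)^{-1}$, the resolvent of $A-kb\langle\cdot,c\rangle$ is $R-k(1+kG)^{-1}Rb\langle R\,\cdot,c\rangle$. It is bounded on $\re s\geq0$, which implies exponential stability by the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN}. Under $u=-ke$ one has $\widehat u=k(1+kG(i\omega))^{-1}\widehat y_{\mathrm{ref}}$. By (i), $|\widehat u(\omega)|\leq C(1+|\omega|)|\widehat y_{\mathrm{ref}}(\omega)|$. This bound is integrable and independent of $k$.
\qed

\subsection{Approximation of the shape functions}

At the end of their Section 3, \cite{HWD} replace $b$ and $c$ by smooth approximations $b_\ell$ and $c_\ell$. They bound the resulting state error by a multiple of $k_\ell\|b-b_\ell\|$, where $k_\ell$ is a bound on the input $u_\ell$ of the approximate closed loop. The following corollary shows that $k_\ell$ cannot be assumed to stay bounded, even under Assumption \ref{A1} and whichever approximation is chosen.

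\begin{cor}
Let $b$, $c$, $\phi$, $\tau$ and $\yr$ be as in Theorem \ref{neg}(iii) for the controller (\ref{fc}). Let $b_\ell\to b$ and $c_\ell\to c$ in $H$, and suppose that the closed loops with the shape functions $b_\ell,c_\ell$ have solutions on $[0,\tau]$. Then $\sup_{[0,\tau]}|u_\ell|\to\infty$.
\end{cor}

\begin{pf}
Otherwise $u_\ell$ is uniformly bounded along a subsequence, and by (\ref{fc}) the functions $\phi|e_\ell|$ are bounded away from $1$. The impulse responses converge uniformly to $h$, so the errors $e_\ell$ are equicontinuous. By the Arzel\`a--Ascoli theorem, a further subsequence converges to a solution of (\ref{vol}) on $[0,\tau]$. This contradicts $t_{\max}\leq\tau$.
\qed
\end{pf}

These results concern the constructed shape functions. They do not assert that funnel control fails for the pair $b=c=1_{[0,1]}$ itself, for which (\ref{pfr}) is passive.

\section{Conclusion and perspectives}\label{S6}

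For exponentially stable minimum-phase plants with $\langle b,c\rangle>0$, and with initial state and nonlinearity as in Theorem \ref{pos}, the total regularity required of the actuator and the sensor has been reduced from two orders to one. No static feedback, in the sense of Section \ref{S2}, lowers this threshold. The obstruction already occurs for a linear transport equation that starts from rest and is stabilized by all nonnegative constant gains. It also shows that the phase bound $\pi/2$ of the passive theory cannot be enlarged.

Some questions remain open. The reference causing the breakdown comes from a one-parameter shooting argument, and we have not shown that breakdown occurs for an open set of references. The example uses oscillatory modes of arbitrarily high frequency, so it says nothing about analytic semigroups. Finally, Theorem \ref{neg} does not cover controllers with internal states or with a gain that depends on the reference.

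\end{document}
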